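# The Error Threshold of Spontaneous and Collective Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** How faint a structure can be learned by classifiers that pass on nothing but their labels? We answer this question exactly, over all isotropic learning rules, in the agent–environment model of Ariosto, Garnier-Brun, Saglietti and Straziota. There is an explicit critical signal strength, set by the fidelity with which a perceptron can be copied from examples. At or below it, every rule forgets the structure of the data, whatever its computational power and even if it starts from the truth. Above it, an efficient rule ignites from a random state within $O(\log N)$ generations in dimension $N$, and stays aligned for an exponentially long time. The same formula gives the optimal threshold for populations that label a common batch. The collective threshold is strictly lower, and it vanishes exactly when a batch has at least one sample per dimension. All results are rigorous.

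---

A replicator keeps its information only if selection outweighs copying errors. This balance is Eigen's error threshold [2]. A similar tension arises in iterated learning, where each learner is trained on the output of its predecessor. Chains of Bayesian samplers relax to their prior [3], and sustained progress requires further resources, such as longer training or richer communication [4,5].

Ariosto *et al.* [1] recently found that unlabeled data can supply the selection. A linear classifier, repeatedly retrained on its own predictions for fresh samples, can align with the clusters of a Gaussian mixture. They called the resulting steady states *functional replicators*, and located their onset for ridge-regularized convex losses by the replica method. Related analyses treat particular self-training schemes started from labeled data [6–8], or optimize retraining on one batch with noisy external labels [9]. They leave open whether the transition is a defect of the chosen rule or a law of transmission through labels.

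Here we prove that it is a law, and we compute it, both for a single agent and for populations.

***Conceptual framework.—*** The environment of [1], rescaled to unit noise, emits samples

$$x=a\,c\,\mu+\mathcal N(0,I_N),\qquad a=\sqrt\theta,\quad \theta=\sigma^{-2},$$

where $\mu$ is an unknown unit vector and $c$ is a hidden uniform sign. At generation $t$ the agent is a unit vector $w_t$. It labels a fresh batch $X\in\mathbb R^{P\times N}$, with $P=\lfloor\alpha N\rfloor$, and is replaced:

$$y=\operatorname{sign}(Xw_t),\qquad w_{t+1}=\mathcal A_t(X,y).$$

The *rule* $\mathcal A_t$ may be randomized and computationally unbounded, and may depend on $t$, $\alpha$ and $\theta$. We ask only that it be *isotropic*: for every orthogonal $O$, the vector $\mathcal A_t(XO^\top,y)$ has the law of $O\mathcal A_t(X,y)$. The alignment is $\phi_t=\mu\cdot w_t$. Throughout, $N\to\infty$ at fixed $\alpha,\theta>0$.

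***A concrete example.—*** All the rules for the two-cluster model in [1] are isotropic. At strong regularization they reduce to the Hebb rule $w_{t+1}\propto X^\top y$, which amplifies a small alignment when $(1+\theta)^2>1+\pi/2\alpha$ [1]. For large $\alpha$ it tolerates noise up to $\sigma^2\sim4\alpha/\pi$. A single unlabeled batch only allows $\sigma^2<\sqrt\alpha$ [10]. We will see that the true limit grows as $\alpha^{3/2}$.

***Theoretical analysis.—*** Let $\Phi$ be the standard Gaussian distribution function and $G\sim\mathcal N(0,1)$. Define

$$\Lambda(r)=\frac{\Phi'(r)^2}{\Phi(r)\Phi(-r)},\qquad \kappa(s)=\mathbb E\,\Lambda\Big(\sqrt{\tfrac{1-s}{s}}\,G\Big),\quad 0<s\le1 .$$

The *copying fidelity* $q(\alpha)\in(0,1)$ is the unique solution of $q=\alpha\kappa(1-q)$. It is the classical Bayes-optimal squared overlap of a perceptron with its teacher after $\alpha N$ structureless examples [11]. Let $\Theta(\alpha,q)$ be the unique nonnegative root $\theta$ of

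$$\boxed{\;\alpha\theta^2(1+q\theta)^2=(1-q)(1-q\theta^2)\;}\tag{1}$$

and put $\theta_c(\alpha)=\Theta(\alpha,q(\alpha))$.

**Theorem 1.**

*(a) If $\theta\le\theta_c(\alpha)$, there are $C$ and $\varepsilon_N\to0$, depending only on $(\alpha,\theta)$, such that for all isotropic rules, all initial conditions and all $t\ge1$,*

$$\mathbb E\phi_t^2\le\min\{\mathbb E\phi_0^2,\;C/t\}+\varepsilon_N.\tag{2}$$

*(b) If $\theta>\theta_c(\alpha)$, there is a time-independent isotropic rule, using a bounded number of products with $X$ and $X^\top$ per generation, with the following property. For some $\phi_*,c_0,C>0$, and uniformly in the initial condition,*

$$\mathbb P\big(|\phi_t|\ge\phi_*\ \text{ for all } C\log N\le t\le e^{c_0N}\big)\to1.\tag{3}$$

Part (a) is global. It excludes ignition from a random start at all times, and it also excludes replicators that need a warm start. Thus the optimal thresholds for creating and for sustaining a replicator coincide.

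The rule in (b) first copies its predecessor as faithfully as possible. It then runs a linear iteration that favors directions of large sample variance. For $q\theta<1$ and $\alpha\theta^2<1$, it multiplies a small $\phi_t^2$ by a factor that can be made arbitrarily close to

$$\frac{q(1+\theta)^2}{(1+q\theta)^2(1-\alpha\theta^2)} .$$

This factor equals $q$ in a structureless environment and crosses one at $\theta_c$.

Since $\kappa(s)\sim\kappa_0\sqrt s$ as $s\to0$, with $\kappa_0=(2\pi)^{-1/2}\int\Lambda\approx0.72$, we have $1-q\sim(\kappa_0\alpha)^{-2}$ for large $\alpha$. Hence

$$\sigma_c^2=1/\theta_c\sim\kappa_0\,\alpha^{3/2}\qquad(\alpha\to\infty).\tag{4}$$

The threshold also limits the size of a replicator, as Eigen's limits the length of a genome. Confine an agent to a fixed subspace of dimension $\epsilon N$ that carries a fraction $\epsilon$ of $|\mu|^2$. Within that subspace it faces our model with parameters $(\alpha/\epsilon,\epsilon\theta)$. By Theorem 1, some rule isotropic in the subspace learns if and only if

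$$\epsilon\theta>\theta_c(\alpha/\epsilon).$$

By (4), this holds for all small $\epsilon$, so isotropy cannot be dropped from Theorem 1(a). At fixed $\alpha$ and $\theta\to0$, the supremum of the viable fractions is asymptotic to $\kappa_0^2\alpha^3\theta^2$. A faint structure can therefore be maintained only by a short replicator, whose alignment is at most $\sqrt\epsilon$.

***Collective learning through labels.—*** Now let $M$ agents label the same batch, with $M$ fixed as $N\to\infty$. A *collective rule* maps $X$ and all $MP$ labels to $M$ new unit vectors. It is isotropic if rotating the samples rotates the whole output in law. This class contains the pooling protocols of [1], for every pool size and stubbornness. Put

$$\theta_{\rm pop}(\alpha)=\Theta(\alpha,\min\{\alpha,1\}).$$

Since $q(\alpha)<\min\{\alpha,1\}$, we have $\theta_{\rm pop}<\theta_c$. Moreover $\theta_{\rm pop}=0$ exactly when $\alpha\ge1$.

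**Theorem 2.**

*(a) If $\theta\le\theta_{\rm pop}(\alpha)$, then (2) holds for every $M$ and all isotropic collective rules. Here $\phi_t$ is the length of the projection of $\mu$ on the span of the agents, and $C,\varepsilon_N$ may depend on $M$.*

*(b) If $\theta>\theta_{\rm pop}(\alpha)$, then for some $M$ there is an isotropic collective rule, as efficient as in Theorem 1(b), under which every agent satisfies (3).*

For $\theta_{\rm pop}<\theta\le\theta_c$, a population therefore learns what no isolated isotropic agent can learn by any method. The replica analysis of [1] predicted that large pools remove the noise ceiling of their rule when $\alpha>\pi/2$. For the best collective rule, the ceiling disappears exactly at $\alpha=1$.

***Conclusion.—*** One equation governs the existence of functional replicators, and the transmission of labels enters it only through a copying fidelity. We have not determined the best stationary alignment above the threshold. Our collective rule uses all the labels and shared randomness, so the optimum with only one label per sample and per student also remains open.

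## End Matter

### Label channels

We treat both theorems together. Let $\pi_s(y|m)$ be the likelihood of

- $y=\operatorname{sign}(m+\sqrt s\,G)$ in **channel S**, used for one agent;
- $y=m+\sqrt s\,G$ in **channel L**, used for populations and only when $\alpha<1$.

For L we set $\kappa\equiv1$, so that $q=\alpha\kappa(1-q)=\alpha$. In both channels write $\hat q=q/(1-q)$ and $\tau=\alpha\theta^2$. We need three standard facts.

**(F1)** The function $\Lambda$ is even and log-concave, because the Gaussian hazard rate has derivative in $(0,1)$. Hence $\Lambda\le2/\pi$, the function $\kappa$ is nondecreasing, and shifting a centered Gaussian argument can only decrease $\mathbb E\Lambda$.

**(F2)** Let $m_s$ be a Brownian motion at time $1-s$, and let $y$ be $\operatorname{sign}m_0$ or $m_0$ according to the channel. As $s$ decreases, $\pi_s(y|m_s)$ and $\partial_m\pi_s(y|m_s)$ are martingales for each fixed value of $y$. So the score $\partial_m\log\pi_s(y|m_s)$ is a martingale in the filtration enlarged by $y$. Its second moment is $\kappa(s)/s$, which is therefore nonincreasing in $s$.

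**(F3)** For a vector $W$ observed as $\sqrt\gamma\,W+\mathcal N(0,I)$, possibly along with other data, the mutual information has $\gamma$-derivative $\frac12\mathbb E\operatorname{tr}\mathrm{Cov}$. Also $\partial_\gamma\mathbb E\operatorname{tr}\mathrm{Cov}=-\mathbb E\|\mathrm{Cov}\|_F^2$. Here Cov is the posterior covariance [12]. In particular, the posterior mean of a uniform sign has second moment at most $\gamma$.

### Saddle-point equations

Index $\mathbb R^2$ by $u$ for the teacher and $v$ for the signal. Let

$$K=\begin{pmatrix}1&\phi\\ \phi&1\end{pmatrix},\qquad 0\preceq Q\preceq K,\qquad V=K-Q,\qquad \rho=Q_{vv}.$$

For $\delta\ge0$, assume $s=V_{uu}+\delta^2>0$. Draw a uniform sign $c$, a field $\omega\sim\mathcal N(acQe_v,Q)$ and an independent $\xi\sim\mathcal N(0,1)$. Let $y$ be $\omega_u+acV_{uv}+\sqrt s\,\xi$ in channel L, and its sign in channel S. Relative to $\omega\sim\mathcal N(0,Q)$, the pair $(y,\omega)$ has density

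$$Z(y,\omega)=\tfrac12\sum_{c=\pm1}e^{ac\omega_v-\theta\rho/2}\,\pi_s(y|\omega_u+acV_{uv}).$$

Define

$$g=\nabla_\omega\log Z=\big(s^{-1/2}\,\mathbb E[\xi|y,\omega],\ a\,\mathbb E[c|y,\omega]\big),\qquad J_\delta=\mathbb E\,gg^\top .$$

The matrix $J_\delta$ is continuous in $(\phi,Q,\delta)$ where $s>0$. The Supplemental Material shows that one generation of any rule is controlled by the solutions of

$$Q=\alpha KJ_0V,\qquad V_{uu}>0.\tag{5}$$

Put $b=aV_{uv}/\sqrt s$ and $T=\omega_u/\sqrt s$. In channel S, conditioning additionally on $c$ gives

$$sJ_{uu}\le\mathbb E\Lambda(T+bc).\tag{6}$$

In channel L, the variable $\xi+bc$ is observed. With $e=\mathbb E\operatorname{Var}(c|y,\omega)$ and $n=(-V_{uv}/s,1)$, this gives

$$J_\delta=s^{-1}e_ue_u^\top+\theta e_ve_v^\top-\theta e\,nn^\top,\qquad 1-e\le\theta\rho+b^2,\tag{7}$$

where the inequality is (F3).

**Lemma 1.** *Along any sequence with $\delta\to0$ and $Q-\alpha KJ_\delta V\to0$, we have $\liminf V_{uu}>0$.*

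*Proof.* Suppose $V_{uu}\to0$. Since $J_{uu}\le1/s$, $J_{vv}\le\theta$ and $V_{uv}^2\le V_{uu}\le s$, we have $(JV)_{vu}\to0$. The $uu$ entry of the equation then gives $\alpha(JV)_{uu}\to1$.

In channel S, the Gaussian part of $T$ has diverging variance, so $sJ_{uu}\to0$ by (6). Hence $|(JV)_{uu}|\le sJ_{uu}+\sqrt{\theta sJ_{uu}}\to0$, a contradiction.

In channel L, (7) gives $sJ_{uu}=1-b^2e\ge0$ and $(JV)_{uu}=(1-b^2e)V_{uu}/s+b^2e\le1$. This contradicts $\alpha<1$. ∎

### Global contraction below the threshold

**Lemma 2.** *If $\theta\le\Theta(\alpha,q)$, there is $c_1>0$ such that every solution of (5), for every $\phi\in[-1,1]$, satisfies $\rho+c_1\rho^2\le\phi^2$.*

*Proof.* Equation (1) implies $\tau<1$. Put $\tau'=\tau/(1-\tau)$ and $\ell=1-\phi^2$.

Equation (5) reads $K=(I+\alpha KJ_0)V$. If $\ell>0$, it follows that

$$V^{-1}=K^{-1}+\alpha J_0.\tag{8}$$

If $\ell=0$, then $V_{vv}=V_{uu}$. In both cases $\rho<1$. By Lemma 1 the set of solutions $(\phi,Q)$ is compact, so $1-\rho$ is bounded below on it. This settles $\ell=0$. Assume from now on that $\ell>0$.

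**Channel S, step 1: bounds on $J_0$.** We have $\mathbb E[\xi|\omega]=0$, and (F3) gives $\mathbb E\,\mathbb E[c|\omega]^2\le\theta\rho$. Splitting $g$ into $\mathbb E[g|\omega]$ and the remainder,

$$\alpha J_0=A\,e_ve_v^\top+\begin{pmatrix}h&h_\times\\h_\times&h_v\end{pmatrix},\qquad A\le\tau\rho,\quad h_\times^2\le hh_v .$$

Set $H=\alpha\kappa(s)/s$. Given $c$, the variable $T$ is Gaussian with variance $(1-s)/s$. So (6) and (F1) give $h\le H$.

We claim that $h_v\le\theta^2V_{uv}^2H$. Since $y$ is binary, $h_v/(\alpha\theta)$ is at most the mean squared correlation of $c$ and $y$ given $\omega$. Let $p_\pm(y)=\Phi(y(T\pm b))$, and let $\bar p$ be the law of $y$ given $\omega$. By Cauchy–Schwarz,

$$1-\operatorname{corr}^2=\sum_y\frac{p_+p_-}{\bar p}\ge\Big(\sum_y\sqrt{p_+p_-}\Big)^2=\cos^2\big(\Psi(T+b)-\Psi(T-b)\big),$$

where $\Psi=\arcsin\sqrt\Phi$. Since $\Psi'=\sqrt\Lambda/2$, we get

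$$\operatorname{corr}^2\le\frac{b^2}2\int_{-1}^1\Lambda(T+br)\,dr .$$

By (F1) the expectation is at most $b^2\kappa(s)$, which proves the claim.

Next we show $\ell H\le\hat q$. If $s\ge1-q$, this is (F2). If $s<1-q$, then $\alpha\kappa(s)\le q$. Also $s\ge1/(V^{-1})_{uu}\ge\ell/(1+\ell H)$, that is, $s/\ell\ge1-\alpha\kappa(s)\ge1-q$. Hence $\ell H=\alpha\kappa(s)\ell/s\le\hat q$.

**Channel S, step 2: elimination.** Put $\beta=V_{uv}/V_{vv}$, so that $|V_{uv}|\le|\beta|$, and put $z=\ell h\in[0,\hat q]$. The two rows of $V^{-1}(\beta,1)^\top=(0,1/V_{vv})^\top$ give

$$\phi=(1+z)\beta+\ell h_\times,\qquad \frac{\ell\rho}{1-\rho}=\phi^2+\ell A+\ell h_v-(1+z)\beta^2 .$$

Step 1 gives $\ell h_v\le\theta^2\beta^2\hat q$ and $|\ell h_\times|\le\theta|\beta|(z+\hat q)/2$. Thus

$$|\phi|\le|\beta|\Big(1+z+\theta\frac{z+\hat q}2\Big),\qquad \frac{\ell\rho}{1-\rho}\le\phi^2+\ell\tau\rho-\beta^2(1+z-\theta^2\hat q).\tag{9}$$

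We claim that, for $0\le z\le\hat q$,

$$D(z):=1+z-\theta^2\hat q-\tau\Big(1+z+\theta\frac{z+\hat q}2\Big)^2\ge0 .$$

The function $D$ decreases in $\theta$ and is concave in $z$. It suffices to check both endpoints at $\theta=\Theta(\alpha,q)$. There $D(\hat q)=0$ is exactly (1).

For $z=0$, put $k=q/\alpha\le2/\pi$ and $d=(1+q\theta)^2+k(1-q)\ge1$. Equation (1) gives $\tau=(1-q)/d$ and $\theta^2\hat q=k/d$. Substitution yields

$$d\,D(0)=q\theta+q^2\theta^2+q\Big(1-k-\frac{k}{4d}\Big)>0,$$

since $5k/4<1$. This proves the claim.

The claim and (9) give $\rho/(1-\rho)\le\tau\rho+(1-\tau)\phi^2/\ell$. Equivalently,

$$\phi^2\ge\rho+\frac{\tau'\rho^2(1-\rho)}{1+\tau'\rho^2}.$$

Since $1-\rho$ is bounded below, this proves the lemma for channel S.

**Channel L.** Put $d=V_{uv}^2/s$ and $z=V_{vv}-d$, so that $V^{-1}=e_ue_u^\top/s+nn^\top/z$. By (7) and (8),

$$K^{-1}+\alpha\theta e_ve_v^\top=\frac{1-\alpha}{s}e_ue_u^\top+\Big(\frac1z+\alpha\theta e\Big)nn^\top .$$

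Comparing entries gives

$$\frac{V_{uv}}s=\frac{\phi}{1+\alpha\theta\ell},\qquad s=\frac{(1-\alpha)(1+\alpha\theta\ell)}{1+\alpha\theta},\qquad \frac1z=\frac1\ell+\alpha\theta(1-e)\le\frac1\ell+\tau(\rho+d).$$

Hence $d\ge(1-\alpha)\phi^2/(1+\alpha\theta)^2$. Since $\theta\le\Theta(\alpha,\alpha)$, it follows that $(1-\tau)d\ge\tau\phi^2$. Also $z\ge\ell-\tau\ell^2(\rho+d)$. Therefore

$$\rho=1-z-d\le\phi^2+\tau\ell\rho-(1-\tau)d\le(1-\tau)\phi^2+\tau\ell\rho .$$

This rearranges to $\rho(1+\tau'\phi^2)\le\phi^2$, so $\rho+\tau'\rho^2\le\phi^2$. ∎

## Supplemental Material: Detailed calculations

Auxiliary notation is local to each part. The constants $C,c_0>0$ may change from line to line.

### I. One generation of an arbitrary rule

Let $F$ be the inverse of $\rho\mapsto\rho+c_1\rho^2$ on $[0,\infty)$. Under the hypothesis of Theorem 1(a) or 2(a), we prove that

$$\mathbb E[\phi_{t+1}^2\mid\text{past}]\le F(\phi_t^2)+o(1),\tag{S1}$$

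uniformly in the rule and in the current state. The tools are the cavity method [13] and a weak side channel that suppresses fluctuations [14]. It suffices to consider an arbitrary sequence of rules and states whose current alignments converge.

**1. Reduction to an inference problem.** For one agent, let $w=w_t$ and $M=1$.

For a population with span $E$, let $w\in E$ be the direction of the projection of $\mu$, chosen arbitrarily if the projection vanishes. Then $E'=E\cap w^\perp$ is orthogonal to $\mu$.

By isotropy, we may rotate $\mu$ and all agents by a common Haar matrix. Reveal the components of the agents in $E'$, their coefficients along $w$, and the components of the samples in $E'$. We then work in $E'^\perp$. This changes $N$ by at most $M$, and projecting the new agents on $E'^\perp$ cannot decrease the projection of $\mu$ on their span.

Now $W=(w,\mu)$ is uniform on $\{W^\top W=K\}$, where $\phi=\phi_t$. The revealed variables and the randomness of the rule are independent of $(W,X)$, and we condition on them throughout. We must bound $\mathbb E|\Pi\mu|^2$, where $\Pi$ is a projection of rank at most $M$ determined by $X$ and the labels $\mathsf y$.

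**2. Smoothing the labels.** Fix small $\delta,\eta>0$. Draw $y_\nu\sim\pi_{\delta^2}(\cdot\,|\,w\cdot x_\nu)$, using channel S for one agent and L for a population. Let $\mathcal D=(X,y)$.

Each agent's preactivation has density at most $(2\pi)^{-1/2}$. So each true label can be predicted from $\mathcal D$ with error probability at most $\delta$. By Fano's inequality, $H(\mathsf y|\mathcal D)\le MPh_2(\delta)$, where $h_2$ is the binary entropy.

Let $Y=\sqrt{\eta N}\mu+\mathcal N(0,I)$. Use (F3) for the first inequality below. For the second, reveal $\mathsf y$ and apply the Gaussian maximum-entropy bound on the range and on the kernel of $\Pi$:

$$\frac{\eta N}2\Big(1-\mathbb E\big|\mathbb E[\mu|\mathcal D,Y]\big|^2\Big)\le I(\mu;Y|\mathcal D)\le MPh_2(\delta)+\frac M2\log(1+\eta N)+\frac{\eta N}2\big(1-\mathbb E|\Pi\mu|^2\big).$$

Replace $Y$ by the more informative observation $S=\sqrt{\eta'N}\,W+\mathcal N(0,I)$, with $\eta'\in[\eta,2\eta]$. Write $\langle\cdot\rangle$ for the posterior given $(\mathcal D,S)$, and put $\bar W=\langle W\rangle$ and $\bar Q=\bar W^\top\bar W$. Then

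$$\mathbb E|\Pi\mu|^2\le\mathbb E\bar Q_{vv}+2\alpha Mh_2(\delta)/\eta+o(1).\tag{S2}$$

Let $\langle\cdot\rangle_0$ be the posterior without the last sample. Denote its mean by $\bar W_0$ and its covariance by $\Sigma$, and put $Q=\bar W_0^\top\bar W_0$. Since $\operatorname{tr}\Sigma\le2$, integrating (F3) shows that $\eta'$ can be chosen with

$$\mathbb E\|\Sigma\|_F^2\le2/(\eta N).\tag{S3}$$

Consequently, for independent replicas $W^1,W^2$ from $\langle\cdot\rangle_0$, both $W^{1\top}W^2-Q$ and $W^{1\top}\bar W_0-Q$ tend to zero in mean square.

**3. Integration by parts.** Relative to a standard Gaussian $x$, one sample has likelihood

$$f(y,z)=\pi_{\delta^2}(y|z_u)\,e^{-\theta/2}\cosh(az_v),\qquad z=W^\top x .$$

Let $\mathcal L$ be the log-likelihood of all the data. Fix a vector $m$, and let $b$ be a column of $W$. Denote by $L_{ij}$ the derivative along $W\mapsto(e_ie_j^\top-e_je_i^\top)W$. Rotation invariance of the prior gives $\int\sum_{ij}L_{ij}(m_ib_je^{\mathcal L})=0$. Since $\sum_{ij}m_iL_{ij}b_j=(1-N)\,m\cdot b$, this says

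$$(N-1)\langle m\cdot b\rangle=\big\langle\nabla\mathcal L:(mb^\top-bm^\top)W\big\rangle .$$

Take for $m$ the columns of $\bar W$, and write $\nabla$ for $\nabla_z$ from now on. We obtain

$$(N-1)\bar Q=\sum_\nu\Big[K\langle\nabla\log f_\nu\rangle\langle z_\nu\rangle^\top-\big\langle z_\nu(\nabla\log f_\nu)^\top W^\top\big\rangle\bar W\Big]+\mathcal R .\tag{S4}$$

The side channel contributes $|\mathcal R|\le C\sqrt{\eta N}\,\|S\|_F$, with $C$ independent of $\delta$.

Multiply (S4) by $\chi(\bar Q)/N$, for a continuous test function $\chi$, and take expectations. By exchangeability we need only evaluate the term of the last sample. By Bayes' rule, $\langle\nabla\log f_\nu\rangle$ and $\langle z_\nu\rangle$ have bounded moments of every order.

**4. Cavity evaluation.** Let $\mathbb E_0$ be expectation with the last $x$ replaced by an independent standard Gaussian. Let $\sum_y$ denote a sum or an integral, according to the channel. The true law of $(x,y)$ has density $\langle f\rangle_0$, and $\langle\cdot\rangle=\langle\cdot\,f\rangle_0/\langle f\rangle_0$. Therefore

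$$\mathbb E\|\bar W-\bar W_0\|_F\le\sum_y\mathbb E_0\,\|\Sigma\|_{\rm op}^{1/2}\langle f^2\rangle_0^{1/2}\to0 .$$

We may thus replace $\bar W$ and $\bar Q$ by $\bar W_0$ and $Q$ in $\chi$, on the left of (S4), and in the last factor of its second term.

In that second term, Bayes' rule lets us replace the posterior draw by the true $W$. We have $W^\top\bar W_0-Q\to0$, and the last sample is fresh given $W$. Moreover, for $z\sim\mathcal N(0,K)$,

$$\sum_y\mathbb E[z\nabla f^\top]=\mathbb E\big[z\,ae^{-\theta/2}\sinh(az_v)\big]e_v^\top=\theta Ke_ve_v^\top .$$

The second term therefore contributes $\mathbb E[\chi(Q)\,\theta Ke_ve_v^\top Q]+o(1)$.

For the first term, put $\omega=\bar W_0^\top x$ and $V=K-Q$. For continuous $\psi$ of at most exponential growth, let $\psi_V(\omega)=\mathbb E\psi(\omega+\mathcal N(0,V))$. Then

$$\mathbb E_0\big(\langle\psi(z)\rangle_0-\psi_V(\omega)\big)^2\to0 .$$

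To see this, expand the square with two replicas. The average over $x$ is a continuous function of the bounded overlaps of $W^1,W^2,\bar W_0$. It vanishes when all cross overlaps equal $Q$, because $z^1$ and $z^2$ are then conditionally independent $\mathcal N(\omega,V)$ given $\omega$. So (S3) gives the claim.

For $\psi=f,\ \nabla f,\ zf$, the smoothed functions are $Z,\ \nabla Z,\ \omega Z+V\nabla Z$, with $Z$ as in the End Matter. It follows that

$$\sum_y\mathbb E_0\,\chi(Q)\frac{\langle\nabla f\rangle_0\langle zf\rangle_0^\top}{\langle f\rangle_0}=\sum_y\mathbb E_0\,\chi(Q)\,\nabla Z\Big(\omega+V\frac{\nabla Z}Z\Big)^\top+o(1).$$

The passage to the limit is justified as follows. The ratio on the left is at most $\langle|\nabla\log f|^2f\rangle_0^{1/2}\langle|z|^2f\rangle_0^{1/2}$. This has bounded $L^2$ norm, which decays at a Gaussian rate in $y$ in channel L. The same bound holds on the right.

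Since $\sum_yZ=e^{-\theta\rho/2}\cosh(a\omega_v)$, the right side equals $\mathbb E[\chi(Q)(\theta e_ve_v^\top Q+J_\delta V)]+o(1)$. The terms in $\theta e_ve_v^\top Q$ cancel in (S4), leaving

$$\big|\mathbb E\,\chi(Q)(Q-\alpha KJ_\delta V)\big|\le C\sqrt\eta\;\mathbb E|\chi(Q)|+o(1).$$

As $\chi$ is arbitrary, every limit law of $Q$ is supported on $\{|Q-\alpha KJ_\delta V|\le C\sqrt\eta\}$.

**5. Proof of Theorems 1(a) and 2(a).** Take $\eta=\sqrt{h_2(\delta)}$ and let $\delta\to0$ after $N\to\infty$. By Lemma 1, the limit points of these supports solve (5). By Lemma 2, they satisfy $Q_{vv}\le F(\phi^2)$. Together with (S2), this proves (S1).

The function $F$ is increasing and concave, with $F(0)=0$. Jensen's inequality gives $\mathbb E\phi_{t+1}^2\le F(\mathbb E\phi_t^2)+\gamma_N$, where $\gamma_N\to0$. Let $\varepsilon_N\to0$ solve $\varepsilon_N=F(\varepsilon_N)+\gamma_N$. Subadditivity of $F$ and induction give

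$$\mathbb E\phi_t^2\le F^{\circ t}(\mathbb E\phi_0^2)+\varepsilon_N .$$

Finally, $F(r)\le r-c_0r^2$ on $[0,1]$, so $F^{\circ t}(r)\le\min\{r,C/t\}$. ∎

### II. Message passing at finite size

Ignition starts at $\phi\asymp N^{-1/2}$, so we need state evolution at that precision, uniformly in $\phi$. The next lemma is in the spirit of [16], and its proof uses the conditioning method of [15].

Fix $d$ and an orthonormal frame $e_1,\dots,e_d$. Suppose that the label $y$ takes finitely many values and is a fixed function of $U=(x\cdot e_i)_{i\le d}$. Put $p=(\mu\cdot e_i)_{i\le d}$. Add a vector $e_{d+1}$ to the frame so that $\mu$ has coordinates $\bar\mu=(p,\sqrt{1-|p|^2})$. In this frame a sample has coordinates $x_\parallel\sim\mathcal N(ac\bar\mu,I)$. The remaining coordinates of the batch form an independent standard Gaussian matrix $Z$.

For a fixed number of steps $k=0,1,\dots$, run

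$$g^k=G_k(y,\omega^0,\dots,\omega^{k-1}),\qquad B^k=\frac{X^\top g^k}N-\sum_{j<k}b_{kj}B^j,\qquad\omega^k=XB^k-g^k.\tag{S5}$$

Here $G_k$ acts sample by sample, and $b_{kj}=N^{-1}\sum_\nu\partial_{\omega^j}G_k$. Assume that $\mathbb EG_0^2>0$. Assume also that each later $G_k$ is $C^2$ in the $\omega$'s, with bounded first and second derivatives, and is strictly monotone in $\omega^{k-1}$. The iteration is isotropic.

The associated scalar process has $g^k=G_k(y,\omega^0,\dots,\omega^{k-1})$ and

$$\omega^k=\beta^k\cdot x_\parallel+\xi^k,\qquad\beta^k=\alpha\mathbb E[x_\parallel g^k]-\sum_{j<k}\bar b_{kj}\beta^j,\qquad\bar b_{kj}=\alpha\mathbb E\,\partial_{\omega^j}G_k .$$

The $\xi^k$ are centered Gaussians, independent of $(c,x_\parallel)$, with covariance $\alpha\mathbb E[g^kg^j]$. Put

$$\Omega_k=\bar\mu\cdot\beta^k,\qquad R_k=|\beta^k|^2+\alpha\mathbb E(g^k)^2 .$$

**Lemma 3.** *Uniformly in $p$ and in $1\le\Delta\le c_0\sqrt N$, with probability at least $1-Ce^{-c_0\Delta^2}$,*

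$$|\mu\cdot B^k-\Omega_k|+\big||B^k|^2-R_k\big|\le C\Delta/\sqrt N .$$

*Moreover, $\Omega_k$ and $R_k$ are $C^1$ near $p=0$.*

*Proof.* The covariance of the $\xi^k$ is nonsingular by induction. Indeed, $g^k$ depends nontrivially on the innovation of $\xi^{k-1}$, and the earlier $g^j$ do not. Let $L$ be its lower-triangular Cholesky factor. All scalar quantities are $C^1$ in $\bar\mu$, by induction and differentiation under Gaussian integrals. By compactness, $L^{-1}$ is uniformly bounded.

Let $\mathsf g_k$ and $\mathsf f_k$ be the Gram–Schmidt orthonormalizations of the vectors $g^k$ and $Z^\top g^k$. Reveal successively $Z^\top\mathsf g_0,\ Z\mathsf f_0,\ Z^\top\mathsf g_1,\dots$ Gaussian conditioning gives

$$Z\mathsf f_k=\chi_k\mathsf g_k+\Pi_k^\perp\gamma_k .$$

Here $\chi_k^2$ is chi-squared with $N-d-1-k$ degrees of freedom, and $\Pi_k^\perp$ projects off $\mathsf g_0,\dots,\mathsf g_k$. The $\gamma_k$ are independent standard Gaussian vectors, independent of the $(c,x_\parallel)$ of all samples. With the stated probability, therefore,

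$$Z\mathsf f_k=\gamma_k+\sqrt N\,\mathsf g_k+O(\Delta)\quad\text{in Euclidean norm}.\tag{S6}$$

Run the scalar process on each sample, with $\xi^k=\sum_jL_{kj}\gamma_j$. Its rows are i.i.d. and sub-Gaussian. By Bernstein's inequality, the finitely many empirical averages used below are within $O(\Delta/\sqrt N)$ of their means.

We show by induction that:

- $g^k$ and $\omega^k$ are within $O(\Delta)$, in Euclidean norm, of their scalar-process versions;
- $B^k_\parallel=\beta^k+O(\Delta/\sqrt N)$;
- $\mathsf f_j\cdot B^k=L_{kj}+O(\Delta/\sqrt N)$.

The Lipschitz bounds give the claim for $g^k$. They also give $b_{kj}=\bar b_{kj}+O(\Delta/\sqrt N)$, and hence the claim for $B_\parallel^k$.

Stability of the Cholesky factorization gives $\mathsf g_j\cdot g^k/\sqrt N=L_{kj}+O(\Delta/\sqrt N)$. By (S6), for $j\le k$,

$$\frac{(Z\mathsf f_j)\cdot g^k}N=\alpha\mathbb E[\gamma_jg^k]+L_{kj}+O(\Delta/\sqrt N).$$

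Stein's lemma gives $\alpha\mathbb E[\gamma_jg^k]=\sum_{l<k}\bar b_{kl}L_{lj}$, which cancels the memory term in (S5). This proves the third claim.

Finally, $B^k_\perp$ lies in the span of $\mathsf f_0,\dots,\mathsf f_k$. So (S6) gives $ZB^k_\perp=\sum_jL_{kj}\gamma_j+g^k+O(\Delta)$, which proves the claim for $\omega^k$. The lemma follows from the second and third claims. ∎

### III. The optimal gain

**1. Linear response.** Stein's lemma in the last coordinate shows that

$$\beta^k=m_k+\alpha a\,\mathbb E[cg^k]\,\bar\mu,\qquad m_k\in\mathbb R^d\times\{0\}.$$

At $p=0$, induction shows that $g^k$ is independent of $c$, so that $\Omega_k=0$.

Given $c$, the vector $(U,\omega^0,\dots,\omega^{k-1})$ is a nondegenerate Gaussian. Its mean is $ac(p,\Omega_0,\dots,\Omega_{k-1})$, and its covariance does not depend on $c$. At $p=0$, the gradient of $\alpha\mathbb Eg^k$ with respect to this mean is $(m_k,\bar b_{k0},\dots,\bar b_{k,k-1})$, again by Stein's lemma. Expanding $\mathbb E[cg^k]$ to first order, we find that $\Omega_k'=\partial_{p_1}\Omega_k|_{p=0}$ satisfies

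$$\Omega_k'=(1+\theta)\,m_k\cdot e_1+\theta\sum_{j<k}\bar b_{kj}\Omega_j'.\tag{S7}$$

In the rest of this section everything is evaluated at $p=0$. We seek an iteration whose last step has squared gain $\Omega'^2/R>1$.

First take $d=1$ and $u=x\cdot e_1$, with $y=\operatorname{sign}u$ in channel S or $y=u$ in channel L. For L, we use (S7) as a definition for now. Assume $\theta>\Theta(\alpha,q)$.

**2. Copying stage.** This stage is Bayes-optimal message passing for the perceptron [17,11]. Set $\psi_{-1}=\omega^{-1}=0$. For $0\le k\le n$, define

$$s_k=\frac1{1+\psi_{k-1}},\qquad\psi_k=\frac{\alpha\kappa(s_k)}{s_k},\qquad G_k=\partial_m\log\pi_{s_k}(y|m)\Big|_{m=s_k\omega^{k-1}} .$$

These $G_k$ have the regularity required in Section II. By (F2), $\psi_k$ increases to $\hat q$, and $s_k\psi_k\to q$. We claim that

$$m_k=\psi_k,\qquad\alpha\mathbb E[g^kg^j]=\psi_j\ \ (j\le k),\qquad\bar b_{k,k-1}=-s_k\psi_k .$$

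Suppose this holds before step $k$. The $\omega^j$ are then Brownian observations of $u$ at times $\psi_j$. Given them, $u\sim\mathcal N(s_k\omega^{k-1},s_k)$. So (F2) gives the second identity, and the Fisher information identity gives the third. Also $\alpha\mathbb E[ug^k]=s_k\psi_k$, whence $m_k=s_k\psi_k(1+\psi_{k-1})=\psi_k$.

If $q\theta\ge1$, stop at $k=0$. The squared gain is $(1+\theta)^2\psi_0/(1+\psi_0)$, which exceeds one because $\theta\psi_0\ge\theta q\ge1$.

If $q\theta<1$, equation (S7) reads $\Omega_k'=(1+\theta)\psi_k-\theta s_k\psi_k\Omega_{k-1}'$. Hence, as $n\to\infty$,

$$\Omega_n'\to\frac{(1+\theta)\hat q}{1+q\theta},\qquad R_n\to\hat q(1+\hat q).$$

**3. Amplification stage.** For $k\ge n$, take $g^{k+1}=g^n+\vartheta\omega^k$. Here $\vartheta>0$ satisfies $\alpha\vartheta^2<1$ and $\alpha\theta\vartheta<1$. Then $m_k=\psi_n$, and

$$\Omega_{k+1}'=\Omega_n'+\alpha\theta\vartheta\,\Omega_k',\qquad R_{k+1}=R_n+2\vartheta D_k+\alpha\vartheta^2R_k,\qquad D_k:=\alpha\mathbb E[g^n\omega^k].$$

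Stein's lemma gives $D_k=s_n\psi_n(\psi_n-\alpha\mathbb E[g^kg^{n-1}])$. We also have

$$\alpha\mathbb E(g^n-g^{n-1})^2=\psi_n-\psi_{n-1}\to0,\qquad \alpha\mathbb E[g^{k+1}g^n]=\psi_n+\vartheta D_k .$$

Induction therefore shows that $D_k\to0$ as $n\to\infty$ with $k-n$ fixed. Letting $n\to\infty$ and then $k-n\to\infty$, the squared gain tends to

$$\frac{q(1+\theta)^2}{(1+q\theta)^2}\cdot\frac{1-\alpha\vartheta^2}{(1-\alpha\theta\vartheta)^2}.\tag{S8}$$

If $\tau<1$, take $\vartheta=\theta$. Then (S8) exceeds one, by $\theta>\Theta(\alpha,q)$ and the identity

$$1-\frac{q(1+\theta)^2}{(1+q\theta)^2}=\frac{(1-q)(1-q\theta^2)}{(1+q\theta)^2}.$$

If $\tau\ge1$, (S8) diverges as $\vartheta\uparrow1/(\alpha\theta)$. In every case, finitely many steps give a gain larger than one.

**4. A population realizes channel L.** We have $\theta_{\rm pop}(\alpha)\to0$ as $\alpha\uparrow1$. By discarding samples, we may therefore assume $\alpha<1$ and $\theta>\Theta(\alpha,\alpha)$.

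Take $d=M+1$, and let the agents be $w^i=(e_1+e_{i+1})/\sqrt2$. At $p=0$, the number $n_+$ of positive labels of a sample is $\mathrm{Bin}(M,\Phi(u))$ given $u$. Put

$$\tilde u=\Phi^{-1}\Big(\frac{n_++1}{M+2}\Big).$$

As $M\to\infty$, $\tilde u\to u$ in probability. Since $n_+$ is uniform on $\{0,\dots,M\}$, we also have $\mathbb E\tilde u^2\to1$. Hence $\tilde u\to u$ in $L^2$.

Run the channel-L iteration with $\tilde u$ in place of $y$. Its functions $G_k$ are affine. Moreover, $|\mathbb E[U\psi]|\le\|\psi\|_{L^2}$ for every random variable $\psi$, whatever the value of $d$. By induction, $m_k$, $R_k$ and the solution of (S7) converge to their channel-L values. The gain therefore exceeds one for some finite $M$.

### IV. Ignition and persistence

We now prove Theorems 1(b) and 2(b). The rule outputs a direction $e_1$. A single agent takes $w=e_1$. A population completes $e_1$ to a fresh uniformly random frame and forms the agents of Section III.4.

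After one generation the state has this form, whatever the initial condition. Write $\phi=\mu\cdot e_1$. The other coordinates of $p$ are $O(\Delta/\sqrt N)$ with probability at least $1-Ce^{-c_0\Delta^2}$.

**1. The rule.** Let $B$ be the last iterate from Section III, and let $\zeta\sim\mathcal N(0,I/N)$. Choose $\delta>0$ so small that $f(p)=\Omega/\sqrt{R+\delta^2}$ still has $|\partial_{p_1}f(0)|>1$. Then choose $\varrho>1$ and a small $\phi_1>0$ such that

$$|f(\phi,0,\dots,0)|\ge\varrho^2|\phi|\qquad\text{for }|\phi|\le2\phi_1 .$$

For larger alignments we use the Hebb vector $B^H=X^\top y^1/N$, built from the labels of the first agent. With $r=a\,\mu\cdot w^1$,

$$\mathbb E[xy^1]=2\Phi'(r)\,w^1+a(2\Phi(r)-1)\,\mu .$$

Its projection on $\mu$ is bounded away from zero when $|r|$ is. Its squared norm is even in $r$, with derivative

$$4\Phi'(r)(2\Phi(r)-1)(1+\theta-r^2)>0\qquad(0<r\le a).$$

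By Lemma 3, $|B^H|^2$ thus concentrates on a strictly increasing function of $|\phi|$.

The rule outputs the direction of $B^H$ if $|B^H|^2$ exceeds the value of this function at $\phi_1$. Otherwise it outputs the direction of $B+\delta\zeta$. This rule is isotropic.

**2. One-step estimates.** Except with exponentially small probability, the rule uses $B+\delta\zeta$ when $|\phi|\le\phi_1/2$, and $B^H$ when $|\phi|\ge2\phi_1$. In between, both outputs have alignment bounded away from zero. Write $\phi^+$ for the next alignment. For some $\phi_*\in(0,\phi_1/2)$ and all large $N$:

1. If $|\phi|\ge\phi_1/2$, then $|\phi^+|\ge\phi_*$ with probability at least $1-e^{-c_0N}$.
2. If $|\phi|\le\phi_1/2$, then $|\phi^+|\ge\varrho|\phi|$ with probability at least $1-Ce^{-c_0N\phi^2}$.
3. If $|\phi|\le\phi_1/2$, then for each fixed $A$ we have $|\phi^+|\ge A/\sqrt N$ with probability at least some $p_A>0$.

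The first two estimates follow from Lemma 3. For the second, take $\Delta$ to be a small multiple of $\sqrt N|\phi|$. The third holds because $\mu\cdot(B+\delta\zeta)$ is conditionally Gaussian with variance $\delta^2/N$, while $|B+\delta\zeta|$ is bounded with high probability.

**3. Iteration.** Choose $A$ so that $\sum_{j\ge0}Ce^{-c_0A^2\varrho^{2j}}\le1/2$. An *attempt* consists of one step as in estimate 3, followed by growth steps as in estimate 2. It ends at the first failure, or as soon as $|\phi|\ge\phi_*$.

Each attempt succeeds with probability at least $p_A/2$, and a successful attempt lasts $O(\log N)$ generations. The $j$th growth step fails with probability at most $Ce^{-c_0A^2\varrho^{2j}}$. The total time spent in failed attempts therefore has bounded expectation. Hence $|\phi_t|$ reaches $\phi_*$ within $C\log N$ generations, with probability tending to one.

From then on, estimates 1 and 2 show that the set $\{|\phi|\ge\phi_*\}$ is left with exponentially small probability at each step. In a population, each agent has alignment $(\phi+p_{i+1})/\sqrt2$. Its modulus is at least $\phi_*/2$, again except with exponentially small probability. A union bound over $e^{c_0N}$ generations, with $c_0$ small enough, gives (3). ∎
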